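\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}

\begin{document}

\title{The Worst-Case Price of Independence-in-Cut\\ in Sparse Mixing Networks Is the Golden Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A random network has the independence-in-cut property of Costa and Barros if the edges that cross any one cut are independent. We ask how much capacity this property guarantees when expected degrees are bounded, edge probabilities tend to zero, and a mixing condition holds, such as the one provided by small-world shortcuts. For a random source and a fixed number of random terminals, the capacity asymptotically dominates, in distribution, that of the network with independent edges in which every probability is divided by the golden ratio $\varphi$. No smaller divisor works. We construct networks with two classes of devices, exact independence in every cut, and branching factor arbitrarily close to $\varphi$, in which almost all pairs of nodes are disconnected. If short odd cycles are rare, nothing is lost. For equal edge probabilities, the mean degree needed to force a giant component lies in $(1,\varphi]$.
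\end{abstract}

\section{Introduction}

The rate at which a source can multicast to a set of terminals is governed by the smallest cut that separates it from one of them~\cite{FF,ACLY}. When the links are random, so is the value of this cut, which we call the \emph{capacity}, following~\cite{RSW,CB}. The links of a network are seldom independent, and one would like to know how much independence a capacity theorem really needs. Costa and Barros~\cite{CB} proposed asking only that the edges crossing each single cut be independent. They called this \emph{independence-in-cut}, and used it to compare the capacity with the smallest expected cut.

Their bound is informative when all edge probabilities are much larger than $\sqrt{\ln n/n}$. Karger's cut-counting argument~\cite{Karger} uses only a tail bound for each cut, so it extends the conclusion to networks whose expected cuts are all much larger than $\ln n$. In that range, independence-in-cut gives the same capacity as independence, to first order.

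Both arguments fail when expected degrees are bounded. The network is then typically disconnected, and the problem becomes one of percolation. The usual tools for it, exploration and sprinkling, need independence among edges that lie in no common cut. One can discard every edge that does not cross a randomly chosen cut, but this halves the branching factor. To our knowledge it was not known whether any loss is necessary. We determine the worst-case loss, which is $\varphi=(1+\sqrt5)/2$. Our contributions are the following.

\begin{itemize}
\item \emph{A Max-flow Min-cut Theorem for Sparse Networks:} Suppose that expected degrees are bounded, edge probabilities tend to zero, and a mixing condition holds. For a random source and a fixed number of random terminals, a network with independence-in-cut is asymptotically at least as good as the independent network with all probabilities divided by $\varphi$. If short odd cycles are rare, its capacity has the same limiting behavior as under full independence (Theorem~\ref{th:main}).
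\item \emph{Capacity Bounds for Small-World Networks:} In diluted small worlds with independence-in-cut, mean degree above $\varphi$ gives every fixed capacity with positive probability (Theorem~\ref{th:sw}). The same holds for equal edge probabilities, where we also show that mean degree above $1$ is not enough (Theorem~\ref{th:equal}).
\item \emph{Optimality of the Golden Ratio:} There are networks with two classes of devices, independence-in-cut, and branching factor arbitrarily close to $\varphi$, in which almost every pair of nodes has capacity zero (Theorem~\ref{th:sharp}).
\end{itemize}

The main theorem cannot be obtained by keeping the edges of one fixed cut. If all edge probabilities equal $d/n$ with $\varphi<d<2$, the edges crossing any fixed cut form a subcritical graph. Yet every random graph with these cut marginals has a giant component. The constant comes from the triangle. When edges carry weight $z$, the two routes between two corners have total weight $z+z^2$, which equals $1$ at $z=1/\varphi$.

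For independent edges, Bollob\'as, Janson and Riordan~\cite{BJR,BJRcut} showed that the giant component appears at branching factor $1$ and found its size. They also treated models assembled from independent small subgraphs~\cite{BJRclust}. Maximum flows in sparse random networks are studied in~\cite{LR}. We claim no novelty for the independent case. Other forms of limited independence have been considered: independence of any $k$ variables~\cite{AN,BGP}, and independence of edges or nodes that are far apart~\cite{BB,MT,Lengler}. The golden ratio appears in~\cite{Lengler} for a different question, on dense graphs generated by vertex colorings.

Several of our tools have precedents. Bounding an event by a polynomial of known expectation is the standard approach to limited independence~\cite{BGP}. Reading a threshold from the positivity of a signed measure recalls Shearer's work~\cite{Shearer}. Upper tails are bounded by counting disjoint tuples, as in~\cite{ET,Janson}. Our constructions start from Bernstein's parity example of pairwise independent events.

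Section~\ref{sec:main} states and proves the main theorem. Section~\ref{sec:sw} treats small worlds and equal edge probabilities, Section~\ref{sec:two} proves optimality, and Section~\ref{sec:conc} lists what remains open.

\section{Main Result}
\label{sec:main}

Let $G$ be a random simple graph on $V=\{1,\dots,n\}$ whose edges have unit capacity, and let $P=(p_{uv})$ be its matrix of edge probabilities. We write $G(P)$ for the graph with these probabilities and independent edges. For a graph $F$, let $|F|$ be its number of edges and $p_F=\prod_{uv\in F}p_{uv}$. Limits are taken as $n\to\infty$, and ``whp'' means with probability tending to one. Inequalities between vectors, and functions of vectors, are read coordinatewise. The mean of the coordinates of $x$ is $\bar x$.

\begin{definition}
The capacity $C_{s;t}$ is the least number of edges in a cut separating $s$ from $t$, and $C_{s;T}=\min_{t\in T}C_{s;t}$. With $C_{s;s}=\infty$, the relation $C_{s;t}\ge k$ is an equivalence relation. Let $W_k(G)$ be the size of its largest class.
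\end{definition}

Thus $W_1(G)$ is the size of the largest component.

\begin{definition}
$G$ has the \emph{independence-in-cut} property if, for every $U\subseteq V$, the indicators of the edges between $U$ and $V\setminus U$ are mutually independent.
\end{definition}

In~\cite{CB} the source and terminals are fixed and only the other nodes are partitioned. That condition implies ours for the graph on those other nodes. The property gives
\begin{equation}\label{eq:bip}
\prob(F\subseteq G)=p_F\qquad\text{for every bipartite graph }F,
\end{equation}
and it is preserved by unions and intersections of independent graphs. In particular it survives independent deletion of edges.

\begin{definition}
The sequence of matrices $P$ is \emph{sparse and mixing} if, for some constants $D\ge1$ and $c>0$ and some fixed integer $b\ge1$,
\[
\max_u\sum_vp_{uv}\le D,\qquad \max_{u,v}p_{uv}\to0,\qquad \min_{u,v}(P^b)_{uv}\ge c/n .
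\]
\end{definition}

The last condition holds with $b=2$ whenever all edge probabilities are at least a constant times $1/n$. We do not assume that $P$ converges in any sense.

\begin{definition}
A constant $z\in(0,1]$ is \emph{admissible} for $G$ if, for every fixed odd $g\ge3$ with $z+z^{g-1}>1$, the expected number of cycles of length $g$ in $G$ is $o(n)$.
\end{definition}

The value $z=1/\varphi$ is admissible for every $G$, because there is then no such $g$.

Let $\Phi_P(x)=\one-e^{-Px}$ for $x\in[0,1]^n$, and let $\theta(P)$ be the largest fixed point of this monotone map. It is the vector of survival probabilities of the Poisson branching process with mean matrix $P$. Any $x$ with $\Phi_P(x)\ge x$ satisfies $x\le\theta(P)$. Put
\[
h_k(y)=\prob(\mathrm{Poisson}(y)\ge k),\qquad
\Gamma_k(P)=\frac1n\sum_v h_k\big((P\theta(P))_v\big).
\]

\begin{theorem}\label{th:main}
Let $G$ have the independence-in-cut property, with $P$ sparse and mixing. Fix $k,\alpha\ge1$. Choose a source $s$ and a set $T$ of $\alpha$ other nodes uniformly at random, independently of $G$. For every admissible $z$, and in particular for $z=1/\varphi$,
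\[
W_k(G)\ge n\Gamma_k(zP)-o_p(n),\qquad
\prob(C_{s;T}\ge k)\ge\Gamma_k(zP)^{\alpha+1}-o(1).
\]
If $z=1$ is admissible, then $W_k(G)=n\Gamma_k(P)+o_p(n)$ and $\prob(C_{s;T}\ge k)=\Gamma_k(P)^{\alpha+1}+o(1)$.
\end{theorem}

\begin{remark}
The sum of $p_F$ over the cycles $F$ of length $g$ is at most $nD^{g-1}\max p_{uv}=o(n)$. Hence $1$ is admissible for independent edges, and the theorem gives
\[
\prob\big(C_{s;T}(G)\ge k\big)\ \ge\ \prob\big(C_{s;T}(G(P/\varphi))\ge k\big)-o(1).
\]
For the same reason, nothing is lost if the edges crossing every partition into \emph{three} parts are independent. If $G$ has $o(n)$ triangles in expectation, the root $z\approx0.724$ of $z+z^4=1$ is admissible.
\end{remark}

The proof needs five lemmas. Until the end of this section, $G$, $P$ and $z$ are as in the theorem.

\subsection{Local Structure}

Call a graph \emph{tame} if the length $g$ of each of its cycles is odd and satisfies $z+z^{g-1}\le1$. Let $B_R(v)$ be the ball of radius $R$ around $v$ in $G$. Call $v$ \emph{$R$-tame} if this ball induces a tame graph.

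\begin{lemma}\label{le:local}
Fix $R,m\ge1$.
\begin{itemize}
\item[(a)] $\E|B_R(v)|^m$ is bounded in terms of $R,m,D$ only. The same bound holds conditionally on $F\subseteq G$, where $F$ is any tree containing $v$, if the ball is taken after deleting the other nodes of $F$.
\item[(b)] The sum of $|B_R(v)|^m$ over the nodes that are not $R$-tame has expectation $o(n)$.
\item[(c)] A sum $\sum_Fw_F\one[F\subseteq G]$ over trees with at most $R$ edges, with bounded coefficients, has variance $O(n)$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
(a) Any $m$ nodes of the ball lie in a subtree that contains $v$ and has at most $mR$ edges. Adding one edge at a time shows that the trees $F'\ni v$ with $i$ edges satisfy $\sum p_{F'}\le i!D^i$. Apply \eqref{eq:bip} to $F'$, or to the tree $F\cup F'$.

(b) Fix $M$, and let $U$ be the set of nodes on cycles of length at most $M$ that violate tameness. By \eqref{eq:bip} for even cycles and admissibility for odd ones, $\E|U|=o(n)$. A node that is not $R$-tame either has $|B_R(v)|>M$ or lies within distance $R$ of $U$. By (a) and Cauchy--Schwarz, the expected number of such nodes is $O(n/M)+o(n)$. Since $M$ is arbitrary, it is $o(n)$. Apply Cauchy--Schwarz again.

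(c) Trees with no common node are uncorrelated by \eqref{eq:bip}. By (a), the pairs of trees through a given node contribute $O(1)$.
\end{IEEEproof}

We will also use the following observation. For a fixed tree, sum the product of the edge probabilities over all maps of its nodes into $V$. The maps that are not injective contribute $O(n\max p_{uv})=o(n)$.

\begin{lemma}\label{le:cactus}
In a tame graph:
\begin{itemize}
\item[(a)] every block is an edge or an odd cycle;
\item[(b)] two nodes are joined by at most $z^{-m}$ paths of length $m$;
\item[(c)] two disjoint connected subgraphs are joined by at most two edges.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
If (a) or (c) failed, some two nodes would be joined by three internally disjoint paths. Two of these have the same parity and form an even cycle. For (b), the sum of $z^{|\pi|}$ over the paths $\pi$ between two nodes factors over the blocks between them. Each factor is $z$ or $z^i+z^{g-i}$ with $0<i<g$. By convexity,
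\begin{equation}\label{eq:golden}
z^i+z^{g-i}\le z+z^{g-1}\le1 .
\end{equation}
So the sum is at most $1$.
\end{IEEEproof}

\subsection{Signed Percolation}

Every function $f$ of a set $\omega$ of edges has a unique expansion $f(\omega)=\sum_{F\subseteq\omega}\hat f(F)$, where $\hat f(F)=\sum_{F'\subseteq F}(-1)^{|F\setminus F'|}f(F')$. For a graph $H$, define
\[
\cL_Hf=\sum_{F\subseteq H,\ F\text{ a forest}}\hat f(F)\,z^{|F|}.
\]
Without the restriction to forests, this would be the mean of $f$ when each edge of $H$ is kept with probability $z$. With the restriction, \eqref{eq:bip} determines $\E\,\cL_Gf$. The cost is that $\cL_H$ integrates against a measure of total mass one that may take negative values. The next lemma shows that it is still positive on the events we need.

Let $\cM$ be a family of paths of positive length starting at a node $s$. Let $Z(\omega)$ be the number of distinct first edges among the paths of $\cM$ contained in $\omega$, and put $\Psi_k(\cM)=\cL_H\one[Z\ge k]$.

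\begin{lemma}\label{le:signed}
Let $H$ be tame and let $\cM$ consist of paths of $H$.
\begin{itemize}
\item[(a)] The law of $Z$ under $\cL_H$ is a probability distribution. In particular $0\le\Psi_k(\cM)\le1$.
\item[(b)] Adding a path $\pi$ to $\cM$ changes $\Psi_k(\cM)$ by at most $z^{|\pi|}$ in absolute value.
\item[(c)] $\Psi_k(\cM)=0$ unless $\cM$ contains $k$ edge-disjoint paths.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
An edge set is a forest exactly when its part in each block is a forest. Hence the signed measure is a product over the blocks. In a cycle block, the configuration containing the whole cycle has mass zero.

We prove (a) and (b) by induction on $|H|$. Write $Z=\sum_QZ_Q$, where $Q$ runs over the blocks at $s$ and $Z_Q$ counts first edges in $Q$. The summands depend on disjoint sets of blocks, so the law of $Z$ is the convolution of their laws. It suffices to prove (a) and (b) for one $Z_Q$.

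Suppose that $Q$ is a cycle $s,v_1,\dots,v_{g-1}$. Let $H_i$ be the component of $v_i$ after the edges of $Q$ are deleted. A path that starts in $Q$ takes $i$ steps forward and then stays in $H_i$, or takes $i$ steps backward and then stays in $H_{g-i}$. Let $A_i$ be the event that $\omega$ contains the remaining part, possibly empty, of some path of $\cM$ of the first kind. Define $A_i'$ in the same way for the second kind. By induction, their masses $y_i,y_i'$ lie in $[0,1]$.

Fix a configuration of $Q$ other than the whole cycle. No $v_i$ is reached from $s$ in both directions, so $Z_Q$ depends on at most one of these events in each $H_i$. Consequently the law of $Z_Q$ does not change if we replace all the $A_i,A_i'$ by truly independent events with probabilities $y_i,y_i'$.

Condition on these events. Let $a$ be the least $i$ for which $A_i$ occurs, and $a'$ the least $i$ for which $A_i'$ occurs. Use the value $\infty$ if there is none, with $z^\infty=0$. Then $Z_Q$ is the sum of the indicators of the forward arc of length $a$ and the backward arc of length $a'$. There are two cases.
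\begin{itemize}
\item If $a+a'<g$, the arcs form a path. Then $Z_Q$ has the law of a sum of independent Bernoulli variables with means $z^a$ and $z^{a'}$.
\item Otherwise the event that both arcs are present has mass zero. Then $Z_Q$ has the Bernoulli law with mean $z^a+z^{a'}$, which is at most $1$ by \eqref{eq:golden}.
\end{itemize}
This proves (a).

In both cases, if $a\ge i$, the mass of $\{Z_Q\ge1\}$ lies in $[z^{a'},z^{a'}+z^i]$ and that of $\{Z_Q\ge2\}$ lies in $[0,z^i]$. Changing the outcome of $A_i$ matters only when $a\ge i$ both before and after. So each tail probability of $Z_Q$ is affine in $y_i$, with slope at most $z^i$ in absolute value. The same holds for $y_i'$. Adding $\pi$ changes only one of these numbers, and by induction it changes it by at most $z^{|\pi|-i}$. This proves (b). If $Q$ is a single edge, then $Z_Q$ is Bernoulli with mean $zy_1$, and both claims follow in the same way.

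For (c), a forest $F$ with nonzero coefficient has $Z(F)\ge k$. In a forest, paths from $s$ with different first edges are edge-disjoint.
\end{IEEEproof}

\begin{lemma}\label{le:average}
Fix $R$. For each $s$, let $\cM_s$ be a random family of paths of the complete graph that start at $s$ and have length between $1$ and $R$. Assume these families are independent of $G$. Let $Z_s$ be the corresponding count, and let $f_s(\omega)=\prob(Z_s(\omega)\ge k)$. Then
\[
\sum_{s\ R\text{-tame}}\cL_Gf_s=\sum_s\E f_s(G(zP))+o_p(n).
\]
\end{lemma}

\begin{IEEEproof}
The coefficient $\hat f_s(F)$ vanishes unless $F$ is a union of paths from $s$ of length at most $R$. So only trees rooted at $s$ of depth at most $R$ contribute, and $|\hat f_s(F)|\le2^{|F|}$. Splitting at the root shows that these trees satisfy $\sum4^{|F|}p_F\le c_R$, where $c_0=1$ and $c_{i+1}=\exp(4Dc_i)$.

Hence the trees with more than $M$ edges contribute at most $2^{-M}c_Rn$ in $L^1$. Apply Lemma~\ref{le:local}(b) and (c) to the remaining terms, and let $M\to\infty$. The left side then equals
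\[
\sum_s\sum_{F\text{ a tree}}\hat f_s(F)z^{|F|}p_F
\]
up to $o(n)$ in $L^1$. This number depends on the law of $G$ only through $P$. To evaluate it, repeat the argument for $G(P)$, summing over the nodes whose ball induces a tree. At such a node, $\cL_{G(P)}f_s$ is the mean of $f_s$ when each edge is kept with probability $z$. Taking expectations gives the right side.
\end{IEEEproof}

\subsection{Connections Between Long Paths}

The preceding lemmas will show that many nodes are the starting points of $k$ long disjoint paths. We must also show that these paths are connected to one another. In this subsection paths are oriented. Two paths of $G$ are \emph{separable} if they lie on opposite sides of a cut with fewer than $k$ edges.

\begin{lemma}\label{le:global}
Suppose also that $P\psi=\rho\psi$ and $1/A\le\psi_v\le1$ for all $v$, with constants $A$ and $\rho>1/z$. For every $\epsilon>0$ there is an $\ell$ for which the following holds when $n$ is large. One can choose, as a function of $G$, a family $\cA$ of its paths of length $\ell$ such that no two are separable, and the expected number of its paths of length $\ell$ outside $\cA$ is at most $\epsilon n\rho^\ell$.
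\end{lemma}

\begin{IEEEproof}
We build a random graph whose vertices are paths of $G$, and show that it is nearly regular and has no dense subsets. The hypotheses give
\begin{equation}\label{eq:rows}
\rho^i/A\le\sum_v(P^i)_{uv}\le A\rho^i,\qquad (P^j)_{uv}\ge\frac{c\rho^{j-b}}{An}\quad(j\ge b).
\end{equation}
Take $K$ large, then an even $j$ large, and then let $n\to\infty$. Put
\[
\ell=j^2,\qquad L=\ell/2+1,\qquad \eta=\ell^{-4},\qquad N=\eta n,\qquad \tau=K/(L^2\eta).
\]
In Steps 1 and 2, the constants in $O(\cdot)$ do not depend on $K$, $j$ or $n$.

\emph{Step 1: seeds and links.} Let $\Pi$ be the expected number of paths of length $\ell$ in $G$. By \eqref{eq:rows}, $n\rho^\ell/A-o(n)\le\Pi\le An\rho^\ell$. Select each path of length $\ell$ of the complete graph independently with probability $q=N/\Pi=O(\eta\rho^{-\ell})$. A \emph{seed} is a selected path contained in $G$. The \emph{ports} of a path of length $\ell$ are its $L$ nodes in even positions.

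A \emph{dumbbell} $(\sigma,\gamma,\sigma')$ consists of two disjoint paths $\sigma,\sigma'$ of length $\ell$ and a \emph{connector} $\gamma$. The connector is a path of length $j$ from a port $u$ of $\sigma$ to a port $v$ of $\sigma'$, otherwise disjoint from both. We do not distinguish the order of the two ends. Select each dumbbell independently with probability
\[
\frac{\tau}{n(P^j)_{uv}}=O(\tau\rho^{-j}),
\]
which is less than $1$ for large $j$. A \emph{link} is a selected dumbbell contained in $G$ whose two ends are seeds. For fixed $\sigma,\sigma'$,
\begin{equation}\label{eq:rate}
\sum_\gamma p_\gamma\,\prob\big((\sigma,\gamma,\sigma')\text{ is selected}\big)\le L^2\tau/n=K/N .
\end{equation}
Equality would hold if repeated nodes were allowed. A dumbbell is a tree, so the expected number of links is $KN/2-o(n)$.

\emph{Step 2: few links overlap.} Call a link \emph{proper} if it meets no seed other than its two ends. Call it \emph{clean} if it is proper and no other proper link has the same two ends or has a connector that meets its connector.

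Give each dumbbell a root node. By Lemma~\ref{le:local}(b), the expected number of links whose root is not $10\ell$-tame is $o(n)$. Now fix a dumbbell $F=(\sigma,\gamma,\sigma')$ and condition on its being a link. We bound the expected number of objects that prevent it from being clean, counting them only when its root is $10\ell$-tame.

The union of $F$ with such an object need not be bipartite. We therefore split the object into a middle path with both ends in $F$, and outer parts that form a tree with $F$. By Lemma~\ref{le:cactus}(b), there are at most $z^{-m}$ middle paths with given ends and length $m$. The outer parts are counted by \eqref{eq:bip} and \eqref{eq:rows}. An outer seed with a prescribed port contributes a factor $qLA^2\rho^\ell=O(L\eta)$. Recall that $\sum_m(z\rho)^{-m}=O(1)$.
\begin{itemize}
\item[(i)] \emph{Another seed meets $F$.} Split it at its first and last nodes in $F$. There are $O(\ell^3)$ choices of these nodes and of the length of the first outer part. The total is $O\big(\ell^3q\sum_mz^{-m}\rho^{\ell-m}\big)=O(\ell^3\eta)$.
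\end{itemize}
In the remaining cases, $F$ is proper and the object is another proper link, with connector $\gamma'$.
\begin{itemize}
\item[(ii)] \emph{The links share no end.} The new seeds avoid $F$, and $\gamma'$ meets $F$ only in $\gamma$. Split $\gamma'$ at its first and last nodes in $\gamma$. The total is $O(j^3(L\eta)^2\tau)=O(j^3K\eta)$.
\item[(iii)] \emph{The links share one end, say $\sigma$.} Take as middle path the part of $\gamma'$ from $\sigma$ to its last node in $\gamma$. Delete the nodes of $\sigma$ from the tame ball, and consider the component containing the interior of $\gamma$. The start of $\gamma'$ is adjacent to this component, so Lemma~\ref{le:cactus}(c) leaves at most two choices for it. The total is $O(jL\eta\tau)=O(jK/L)$.
\item[(iv)] \emph{The links share both ends.} There are at most $L^2z^{-j}$ connectors. The total is $O(K\eta^{-1}(z\rho)^{-j})$.
\end{itemize}
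All four bounds tend to zero as $j\to\infty$ with $K$ fixed.

The clean links form a simple graph on the seeds. Let $d(\sigma)$ be the degree of a seed in this graph. For large $j$ we have shown that $\E\sum_\sigma d(\sigma)\ge(K-1)N$. Two clean links at one seed form a tree, so \eqref{eq:rate} gives $\E\sum_\sigma d(\sigma)(d(\sigma)-1)\le K^2N$. Hence
\[
\E\sum_\sigma(d(\sigma)-K)^2\le2K^2N-(2K-1)(K-1)N\le3KN .
\]
The set $S_0$ of seeds with degree below $0.99K$ therefore satisfies $\E|S_0|\le3\cdot10^4N/K$.

\emph{Step 3: no dense subsets.} We claim that whp
\begin{equation}\label{eq:dense}
\text{every set of $m\le0.51N$ seeds spans at most $0.3Km$ clean links.}
\end{equation}
In a minimal counterexample, every seed is an end of a clean link, so the seeds are disjoint. Let $t=\lceil0.02Km\rceil$. Count the sets of $m$ disjoint seeds together with an ordered list of $t$ links among them, where the connectors are disjoint and meet these seeds only at their ends.

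Such a structure is bipartite, because ports have even positions and connectors have even length. By \eqref{eq:bip} and \eqref{eq:rate}, the expected count is at most $(N^m/m!)(Km^2/2N)^t$. A counterexample supplies at least $(0.28Km)^t$ structures. So a minimal counterexample of size $m$ has probability at most
\[
\Big(\frac{eN}{m}\Big)^m\Big(\frac{m}{0.56N}\Big)^{0.02Km}\le\Big(\frac mN\Big)^m
\]
when $K$ is large. The sum over $1\le m\le0.51N$ tends to zero, which proves \eqref{eq:dense}.

\emph{Step 4: the core.} By Lemma~\ref{le:local}(c), the number of seeds divided by $N$ tends to $1$ in $L^2$. Assume that there are at most $1.01N$ seeds and that \eqref{eq:dense} holds. Suppose first that $12|S_0|\le0.51N$.

Start from $S_0$ and repeatedly add a seed with at least $0.33K$ clean links to the current set. If $S_0$ is empty, nothing is added. Otherwise the set never reaches size $12|S_0|$, since it would then span at least $3.63K|S_0|$ clean links, contrary to \eqref{eq:dense}. Call the seeds outside the final set the \emph{core}. Each has at least $0.66K$ clean links to the core.

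No two core seeds are separable. Indeed, the core seeds and the clean connectors are edge-disjoint, so fewer than $k$ of them cross a cut with fewer than $k$ edges. A core seed on one side thus has more than $0.66K-k>0.6K$ clean links to core seeds on that side. By \eqref{eq:dense}, a side that contains a core seed contains more than $0.51N$ of them. This cannot hold for both sides.

Hence at most $25N|S_0|$ ordered pairs of seeds are separable. If $12|S_0|>0.51N$, this bound holds trivially. So the expected number of such pairs is at most $10^6N^2/K$ for large $n$. Dividing by $q^2$, the expected number of separable ordered pairs of paths of length $\ell$ in $G$ is at most $10^6\Pi^2/K$.

\emph{Step 5: the family $\cA$.} By Lemma~\ref{le:local}(a) and (c), whp $G$ has at least $0.9\Pi$ paths of length $\ell$, and no edge lies on more than $\Pi/(5k)$ of them. On this event, let $\cA$ consist of those that are separable from fewer than $\Pi/3$ others. Otherwise let $\cA$ be empty.

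Suppose that a cut with fewer than $k$ edges separated two members of $\cA$. Counting the paths on each side and those crossing the cut would give a total below $(\frac13+\frac13+\frac15)\Pi<0.9\Pi$, a contradiction. Finally, the expected number of paths outside $\cA$ is at most $3\cdot10^6\Pi/K+o(n)$. This is below $\epsilon n\rho^\ell$ when $K$ is large.
\end{IEEEproof}

\subsection{Proof of the Main Theorem}

Write $\Phi=\Phi_{zP}$ and $\theta=\theta(zP)$. We need two facts about $\Phi$. First, $1-e^{-y}\ge y/(1+y)$ gives $\Phi(x)\ge zPx/(1+D)$, and so
\begin{equation}\label{eq:floor}
\Phi^b(x)\ge c\Big(\frac z{1+D}\Big)^b\bar x\,\one .
\end{equation}
Second, suppose that $\Phi(x)\ge a\one$ with $0<a<1$. For $t\in(0,1]$, convexity of $y\mapsto1-(1-y)^t$ gives
\begin{equation}\label{eq:concave}
\Phi(tx)=\one-(\one-\Phi(x))^t\ge\zeta(t)\Phi(x),\qquad \zeta(t)=\frac{1-(1-a)^t}{a}.
\end{equation}
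The function $\zeta$ is increasing and strictly concave, and it fixes $0$ and $1$. So its iterates $\zeta^r(t)$ tend to $1$.

\begin{IEEEproof}[Proof of Theorem~\ref{th:main}]
\emph{Lower bound.} Fix $\epsilon>0$. Since $\Gamma_k(zP)\le\bar\theta$, we need only consider those $n$ with $\bar\theta>\epsilon$. Then \eqref{eq:floor} gives $\theta\ge a\one$ for a constant $a\in(0,1)$, and
\[
zP\theta=-\ln(\one-\theta)\ge(1+a/2)\theta .
\]
Put $\rho=(1+a/2)/z$ and $\lambda_v^2=\rho\theta_v/(P\theta)_v\in[a/D,1]$. Flag each pair $uv$ independently with probability $\lambda_u\lambda_v$, and let $G'$ consist of the flagged edges of $G$. Its matrix $P'=(\lambda_up_{uv}\lambda_v)$ is sparse and mixing. The vector $(\theta_v/\lambda_v)$ is an eigenvector of $P'$ with eigenvalue $\rho$. Scale it to a vector $\psi$ with largest entry $1$. Then $G'$ satisfies the hypotheses of Lemma~\ref{le:global} for a constant $A$.

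Let $r$ and $\ell$ be integers to be chosen, and let $R=r+1+\ell$. Mark each node independently with probability $\beta=(z\rho)^{-\ell}$. Let $\cM_s$ consist of the paths of length $R$ from $s$ whose last $\ell$ edges are flagged and whose last node is marked.

Row sums are bounded and $\max p_{uv}\to0$. Therefore the $R$-ball of $s$ in $G(zP)$ can be coupled with the Poisson branching process of mean matrix $zP$, with error $o(1)$ uniformly in $s$. This gives
\[
\E f_s(G(zP))=h_k\big((zP\Phi^r(x))_s\big)+o(1),\qquad x=\Phi_{zP'}^\ell(\beta\one).
\]
We have $\Phi_{zP'}(t\psi)\ge t'\psi$, where $1/t'=1+1/(z\rho t)$. Starting from $t=\beta$, after $\ell$ steps we reach $1/t\le1+z\rho/(z\rho-1)$. Thus $x\ge a_1\one\ge a_1\theta$ for some $a_1>0$ that does not depend on $\ell$. By \eqref{eq:concave} we can fix $r$, independently of $\ell$, so that $\Phi^r(x)\ge(1-\epsilon)\theta$. Since $h_k$ is $1$-Lipschitz, Lemma~\ref{le:average} gives
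\begin{equation}\label{eq:sum}
\sum_{s\ R\text{-tame}}\cL_Gf_s\ge n\Gamma_k(zP)-D\epsilon n-o_p(n).
\end{equation}

Now take $\ell$ and $\cA$ from Lemma~\ref{le:global}, applied to $G'$ with a parameter $\epsilon'$. Call a path of $\cM_s$ contained in $G$ \emph{good} if its last $\ell$ edges form a member of $\cA$, and \emph{bad} otherwise. Let $W$ be the set of nodes from which $k$ edge-disjoint good paths start.

Any two nodes of $W$ have capacity at least $k$. Otherwise a smaller cut would separate them and would miss one good path from each. It would then separate two members of $\cA$ in $G$, and hence in $G'$.

Let $\mathcal B$ be the sum of $z^{|\pi|}$ over all bad paths $\pi$. At each $R$-tame node, apply Lemma~\ref{le:signed}(a) and (c) to the good paths, and then use (b) to add the bad ones. We obtain
\[
W_k(G)\ge|W|\ge\sum_{s\ R\text{-tame}}\cL_G\one[Z_s\ge k]-\mathcal B .
\]
Averaging over flags and marks shows that $W_k(G)$ is at least the left side of \eqref{eq:sum} minus $\E(\mathcal B\mid G)$.

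For a path $\sigma$ of length $\ell$ in $G'$, let $Y(\sigma)$ count its backward extensions in $G$ to a path of length $R$. Then
\[
\E\mathcal B\le\beta z^\ell\,\E\sum_{\sigma\notin\cA}Y(\sigma)
\stackrel{(a)}{\le}\rho^{-\ell}\Big(\epsilon'n\rho^\ell\;\E\sum_\sigma Y(\sigma)^2\Big)^{1/2}
\stackrel{(b)}{\le}n\sqrt{\epsilon'AC_r}.
\]
Here (a) is Cauchy--Schwarz, and (b) follows from the conditional form of Lemma~\ref{le:local}(a), with $C_r$ depending only on $r$ and $D$. Choose $\epsilon'$ so that $\E\mathcal B\le\epsilon^2n$. With probability at least $1-\epsilon-o(1)$,
\[
W_k(G)\ge n\Gamma_k(zP)-(D+2)\epsilon n .
\]
This proves the first inequality. The second follows because $C_{s;T}\ge k$ whenever $s$ and $T$ lie in one class.

\emph{Upper bound.} Let $z=1$, so that tame graphs are forests. Put $x^i=\Phi^i(\one)$, a sequence that decreases to $\theta$. We claim that $\bar x^r-\bar\theta\le\epsilon$ for some $r$ that does not depend on $n$.

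This is clear if $\bar x^r\le\epsilon$. Otherwise \eqref{eq:floor} gives $x^i\ge a\one$ for all $i\le r+1$, with $a$ independent of $r$. By \eqref{eq:concave} and induction, $x^{i+1}\ge\zeta^i(a)x^i$ for $i\le r$. For large $r$, therefore,
\[
\Phi((1-\epsilon)x^r)\ge\zeta(1-\epsilon)\zeta^r(a)x^r\ge(1-\epsilon)x^r .
\]
So $\theta\ge(1-\epsilon)x^r$, and the claim follows.

Let $\cM_s$ consist of all paths of length $R=r+1$ from $s$. By Lemma~\ref{le:local}(a), whp every $R$-ball has at most $\sqrt n$ nodes. An $R$-tame node in a class of more than $\sqrt n$ nodes then has $k$ edge-disjoint paths leaving its ball, so $\cL_Gf_s=f_s(G)=1$. By Lemmas~\ref{le:local}(b) and~\ref{le:average}, all such classes together contain at most
\[
\sum_sh_k((Px^r)_s)+o_p(n)\le n\Gamma_k(P)+D\epsilon n+o_p(n)
\]
nodes. The smaller classes contribute $o(1)$ to $\prob(C_{s;T}\ge k)$. Both upper bounds follow.
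\end{IEEEproof}

\section{Small-World Networks}
\label{sec:sw}

\subsection{Capacity Bounds}

We take the edge probabilities of the rewiring model of~\cite{CB}, a variant of~\cite{WS}, and scale them so that the mean degree stays bounded.

\begin{definition}
Fix $d>0$ and $0<p<1$. Let $\kappa\le n/2$ be even, with $\kappa\to\infty$. A \emph{diluted small world} is a random graph on a ring of $n$ nodes in which pairs at ring distance at most $\kappa/2$ are edges with probability $(1-p)d/\kappa$, and all other pairs with probability $pd/(n-\kappa-1)$.
\end{definition}

\begin{theorem}\label{th:sw}
Let $G$ have the independence-in-cut property. Suppose that it is a diluted small world, or that all its edge probabilities are at least $d/n$. Let $\mu$ be the largest root of $\mu=(d/\varphi)(1-e^{-\mu})$. For fixed $k$ and $\alpha$, and $s,T$ chosen as in Theorem~\ref{th:main},
\[
\prob(C_{s;T}\ge k)\ge h_k(\mu)^{\alpha+1}-o(1).
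\]
Moreover, $\mu>0$ if $d>\varphi$.
\end{theorem}

\begin{IEEEproof}
In the second case, delete edges independently so that all probabilities become $d/n$. In both cases the matrix is then sparse and mixing, and its row sums are equal and tend to $d$. So $\theta(P/\varphi)$ is a constant vector and $\Gamma_k(P/\varphi)\to h_k(\mu)$. Apply Theorem~\ref{th:main}.
\end{IEEEproof}

\subsection{A Loss Under Equal Edge Probabilities}

We now construct dependent networks. Declare each pair of nodes \emph{absent}, \emph{real} or \emph{phantom}, independently. The pairs that are not absent form the \emph{host} graph. Given the node sets of the host components, the real edges in different components are independent.

Consider the conditional law of the real edges in one component. To perform a \emph{switch of size $w$}, choose three of its nodes and fix the state of all pairs other than the three among them. Add $w$ to the probability of each of the four states in which these nodes span an odd number of edges. Subtract $w$ from each of the other four.

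\begin{lemma}\label{le:switch}
Apply to the law of each component any collection of switches whose combined effect leaves all probabilities nonnegative. Then sample the components independently. The resulting graph has the independence-in-cut property and the same edge probabilities as the real graph.
\end{lemma}

\begin{IEEEproof}
Every cut misses at least one of the three pairs of a switch. Summing over the state of that pair cancels the switch. So the joint law of the edges crossing the cut is unchanged.
\end{IEEEproof}

We also use a standard fact about graphs with independent edges, finitely many node types, and a subcritical limiting branching process (cf.~\cite{BJR}). Take a function of the rooted component of a node that is bounded by a polynomial in the size of the component. Its average over the nodes converges in probability to its mean for the branching process. Indeed, explorations from two nodes couple with two independent processes, and component sizes have uniformly exponential tails.

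\begin{theorem}\label{th:equal}
For some $d>1$ there are graphs $G$ with the independence-in-cut property, all edge probabilities equal to $d/n$, and $W_1(G)=o_p(n)$.
\end{theorem}

\begin{IEEEproof}
Let each pair be real with probability $1/(4n)$ and phantom with probability $1/(4n)$. For a graph, let $S$ be the sum of the squares of its component sizes. In the real graph, $S/n\to4/3$ in probability.

The host has $(c_0+o_p(1))n$ components with three nodes, for some $c_0>0$. In each of them, the empty real graph has limiting probability $1/4$, and each two-edge path has limiting probability $1/12$. Apply a switch of size $1/13$ to each such component. Its mean contribution to $S$ changes by $(9+3\cdot5-3\cdot9-3)/13<0$. In the switched graph, therefore, $S/n$ converges in probability to some $S_*<4/3$.

Add independent edges with probability $d'/n$, where $3/4<d'<1/S_*$. Condition on the switched graph. The expected number of connected ordered pairs is at most $\sum_{t\ge0}S^{t+1}(d'/n)^t$, which is $O(n)$ whp. So $W_1=o_p(n)$. The common edge probability is $(1/4+d'+o(1))/n$. Independent deletions reduce it to $d/n$ for any fixed $d\in(1,1/4+d')$.
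\end{IEEEproof}

\section{Networks with Two Classes of Devices}
\label{sec:two}

The \emph{branching factor} of a network is the largest eigenvalue $\|P\|$ of its matrix. With independent edges, its critical value is $1$~\cite{BJR}. With independence-in-cut, the worst-case critical value is $\varphi$.

\begin{theorem}\label{th:sharp}
Consider sparse and mixing matrices $P$ whose entries are $O(1/n)$.
\begin{itemize}
\item[(a)] If $\liminf\|P\|>\varphi$, then for each $k$ there is $\epsilon_k>0$ such that every $G$ with matrix $P$ and the independence-in-cut property satisfies $W_k(G)\ge\epsilon_kn$ whp.
\item[(b)] For every $\rho_0<\varphi$ there is such a sequence $P$, with two classes of nodes and $\lim\|P\|>\rho_0$, and a graph $G$ with matrix $P$ and the independence-in-cut property, for which $W_1(G)=o_p(n)$.
\end{itemize}
Consequently, for no $z>1/\varphi$ and no $k$ do the lower bounds of Theorem~\ref{th:main} hold for all $G$ with the property.
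\end{theorem}

We call the two classes \emph{routers} and \emph{relays}. On average, a router will reach almost one other router directly, and almost one through a relay. With independent edges these would be different routers. We arrange for them to be the same, without changing the law of any cut.

Fix $\epsilon\in(0,1/10)$, a small $\eta>0$ and a large integer $M$. Put
\[
\delta=\sqrt{\eta/M},\qquad\Delta=M\delta,\qquad Q=\delta/m .
\]
Then $\Delta\delta=\eta$. As $M\to\infty$, we have $\delta\to0$ and $\Delta\to\infty$.

\begin{lemma}\label{le:layer}
Let $\eta$ be small enough in terms of $\epsilon$, and $M$ large enough in terms of both. As $m\to\infty$, there is a graph on $m$ routers and $Mm$ relays with these properties.
\begin{itemize}
\item[(a)] It has the independence-in-cut property, and its law is invariant under permutations of the routers.
\item[(b)] Router pairs are edges with probability asymptotic to $(1+5\epsilon)\eta/m$, and router--relay pairs with probability asymptotic to $\delta/m$. No two relays are adjacent.
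\item[(c)] The number $X$ of ordered pairs of distinct connected routers is whp at most $(1+6\epsilon)\eta m$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
Let a router--relay pair be absent, real or phantom with probabilities proportional to $1,Q,Q$. Let a router pair be absent or real with probabilities proportional to $1$ and $(1+5\epsilon)\Delta Q$. Relay pairs are absent. A \emph{cell} is a host component with exactly two routers. It is \emph{typical} if its number $r$ of relays satisfies $|r-4\Delta|\le\epsilon\Delta$. We switch only in typical cells.

\emph{The switches.} In a cell, let $x$ be the indicator of the edge between the routers. Call a relay \emph{idle}, a \emph{leaf} or a \emph{bridge} if it has $0$, $1$ or $2$ real edges. Consider a real configuration with $i$ idle relays and $l$ leaves. Sum its weight over the phantom patterns that make the cell connected, and divide by $Q^r$. Its conditional probability is then proportional to
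\[
\begin{array}{ll}
(1+5\epsilon)\Delta Q\,(2+Q)^i(1+Q)^l & \text{if $x=1$ and there is no bridge,}\\[1mm]
Q\,(2+Q)^i(1+Q)^l & \text{if $x=0$ and there is one bridge,}\\[1mm]
(2+Q)^i(1+Q)^l-2^i & \text{if $x=0$ and there is no bridge.}
\end{array}
\]
All other configurations have weight $O(Q^2)$ as $m\to\infty$.

Let $\chi(l)$ equal $1$ for $l\le(2+\epsilon)\Delta$ and $0$ for $l\ge(2+2\epsilon)\Delta$, and let it be linear in between. Take each relay, and each bridge-free configuration of the other relays, say with $i$ idle relays and $l$ leaves. Perform a switch of size $Q2^i\chi(l)$, in the above units, on that relay and the two routers.

Only the three displayed kinds of configuration can lose weight. We check each, with $i$ and $l$ now referring to the whole cell.
\begin{itemize}
\item If $x=0$ and there is one bridge, the loss is $Q2^i\chi(l)$, which is at most the weight.
\item If $x=0$ and there is no bridge, the loss is at most $iQ2^{i-1}\le(2+Q)^i-2^i$.
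\item If $x=1$ and there is no bridge, the net loss is $Q2^i\big(l\chi(l-1)-\frac i2\chi(l)\big)$. It can be positive only if $l\le(2+2\epsilon)\Delta+1$. For large $\Delta$, this implies $i/2=(r-l)/2\ge(1-2\epsilon)\Delta$. Since $\chi(l)\ge\chi(l-1)-1/(\epsilon\Delta)$,
\[
l\chi(l-1)-\tfrac i2\chi(l)\le(1+4\epsilon)\Delta+1+1/\epsilon\le(1+5\epsilon)\Delta .
\]
\end{itemize}
So all weights stay nonnegative, and Lemma~\ref{le:switch} gives (a) and (b).

\emph{Connected pairs.} Write $o_M(1)$ for a quantity that tends to zero as $M\to\infty$ with $\epsilon$ and $\eta$ fixed. We count three kinds of ordered pairs of connected routers.

First, consider adjacent routers. Edges are pairwise independent, so there are $(1+5\epsilon)\eta m+o_p(m)$ such pairs.

Second, consider routers whose host component is not a typical cell. In the branching process of the host, a router has Poisson numbers of router and relay children, with means $(1+5\epsilon)\eta$ and $2\Delta$. A relay has a Poisson number of router children, with mean $2\delta$. So routers reproduce with mean $\nu=(5+5\epsilon)\eta<1$. The mean number of other routers in the component of a router is $\nu/(1-\nu)$. The probability that this component is a typical cell is $\nu e^{-2\nu}+o_M(1)$. Hence there are $(O(\eta^2)+o_M(1))m+o_p(m)$ pairs of this kind.

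Third, consider routers in a typical cell that has $x=0$ and a bridge after switching. Before switching, as $m\to\infty$, the number of leaves in a one-bridge configuration has law $\mathrm{Bin}(r-1,1/2)$. So the limiting probability of this outcome is at most
\[
\E\big[1-\chi(\mathrm{Bin}(r-1,1/2))\big]=o_M(1),
\]
because $(r-1)/2\le(2+\epsilon/2)\Delta$. Cells are sampled independently, so there are at most $o_M(1)m+o_p(m)$ such pairs.

Adding the three counts gives (c).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:sharp}]
Let $\rho=\|P\|$, and let $z\le1$ satisfy $\liminf z\rho>1$. Let $\psi$ be the Perron vector of $P$, with largest entry $1$. We have $\rho\psi_v=O(\bar\psi)$ and $\rho^b\psi_v\ge c\bar\psi$, so the entries of $\psi$ are bounded away from zero. With $t=1-1/(z\rho)$ we have $\Phi_{zP}(t\psi)\ge t\psi$. Thus
\begin{equation}\label{eq:positive}
\liminf z\|P\|>1\quad\text{implies}\quad\liminf\Gamma_k(zP)>0\ \text{ for every }k .
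\end{equation}
Theorem~\ref{th:main} now gives (a).

For (b), take a large integer $J$ and put $\eta=1/((1+7\epsilon)J)$. Let $G$ be the union of $J$ independent copies of the graph of Lemma~\ref{le:layer}, which we call layers. They have the same routers and disjoint sets of relays, so $n=(1+JM)m$. Then $G$ has the independence-in-cut property, and its matrix is sparse and mixing with $b=2$. Its branching factor tends to the positive root of
\[
\rho^2=J(1+5\epsilon)\eta\,\rho+J\Delta\delta
=\frac{1+5\epsilon}{1+7\epsilon}\,\rho+\frac1{1+7\epsilon}.
\]
This root tends to $\varphi$ as $\epsilon\to0$.

The components of each layer partition the routers into groups. Condition on the group sizes. The $J$ partitions are then independent and uniform. Let $X_j$ be the value of $X$ in layer $j$. Whp $\sum_jX_j\le\frac{1+6\epsilon}{1+7\epsilon}m$, and we assume this.

If two routers are connected in $G$, they are joined by a sequence of distinct routers $a_0,\dots,a_t$ in which $a_{i-1}$ and $a_i$ share a group of some layer $j_i$, and no group is used twice. Steps in the same layer then have disjoint ends. So a given sequence, with given layers, has probability at most $\prod_iX_{j_i}/(m-2t)^2$. For $t\le\sqrt m$ and large $m$, the expected number of such sequences from $a_0$ is at most
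\[
\Big(\frac{m\sum_jX_j}{(m-2t)^2}\Big)^t\le\xi^t
\]
for a constant $\xi<1$. Every longer sequence begins with one of length $\lfloor\sqrt m\rfloor$. The expected number of routers connected to $a_0$ is therefore at most $\sum_t\xi^t+m\xi^{\lfloor\sqrt m\rfloor}=O(1)$.

By Markov's inequality, whp no component has more than $m^{2/3}$ routers. The edges at any one node are independent, so whp all degrees are at most $\ln m$. Every relay that is not isolated is adjacent to a router. Hence $W_1(G)\le m^{2/3}(1+\ln m)$ whp, which proves (b). The last assertion follows from (b) with $\rho_0=1/z$, together with \eqref{eq:positive}.
\end{IEEEproof}

\begin{remark}
The two classes here are fixed in advance. In the dual radio model of~\cite{CB}, each node receives its class at random. Two edges at a node are then positively correlated whenever the classes have different mean degrees. So that model does not in general have the independence-in-cut property, contrary to a lemma of~\cite{CB}, and we make no claim about it.
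\end{remark}

\section{Conclusions}
\label{sec:conc}

In sparse and mixing networks with a fixed number of random terminals, replacing independence by independence-in-cut costs at most a factor $\varphi$ in the edge probabilities. Networks with two classes of devices come arbitrarily close to this cost. Any loss requires short odd cycles, and the worst loss requires triangles.

Two questions remain open. For equal edge probabilities, Theorems~\ref{th:sw} and~\ref{th:equal} place the mean degree that forces a giant component in $(1,\varphi]$, but we have not determined it. We also do not know whether the bound of Theorem~\ref{th:main} has a counterpart for every fixed choice of source and terminals.

\end{document}
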